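# A glassy wall for local samplers: a sharp threshold in the softly constrained spiked matrix-tensor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical mean-field calculations indicate that the Langevin algorithm misses the signal of the spiked matrix-tensor model in part of the region where approximate message passing (AMP) finds it. We study this gap on time scales up to exponential in the dimension, replacing the hard spherical constraint by a soft one. For a sufficiently weak constraint and a random start of small norm, we determine the threshold of local posterior sampling for every tensor order $p\ge3$. On one side of an explicit line, every Markov chain that takes short steps and preserves the posterior stays nearly orthogonal to the signal for exponential time. On the other side, a two-stage Langevin algorithm reaches a non-vanishing overlap in polynomial time. For $p=3$ the line is $\Delta_3=\Delta_2^3/(1+\sqrt{1-\Delta_2})^2$, inside the AMP-easy phase. For large $p$ we also prove exponential failure, in an explicit part of that phase, of the plain Langevin algorithm for the standard Gaussian prior, started from the prior. The dynamics on the hard sphere is not covered.

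## I. Motivation

A Bayesian estimator can be computed by sampling the posterior with local moves, or by message passing. Whether the two work in the same range of parameters is a basic question of high-dimensional inference.

Sarao Mannelli, Biroli, Cammarota, Krzakala, Urbani and Zdeborová [1] examined it in the spiked matrix-tensor model. By integrating the mean-field equations numerically, they found a region where AMP succeeds and the Langevin algorithm does not. They attributed this to the glassiness discussed in [2], and expected other local samplers to be affected too. Their analysis concerns times that do not grow with the dimension $N$. It leaves open how long the delay lasts, and where the limit of local sampling as a whole lies. For simulated annealing, Angelini and Ricci-Tersenghi [3] later conjectured a criterion: recovery is possible when the uninformative state becomes unstable before it becomes glassy.

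Rigorous lower bounds have mostly come from free energy barriers, with a start that is worst-case or drawn from a conditioned Gibbs measure [4–6]. For planted clique, a natural start was treated in [7]. Positive results are known for spiked matrices [8–10], and for tensor PCA with averaged annealed chains [11]. Annealing without a signal was analyzed in [12] under a high-temperature condition. We know of no published matching polynomial and exponential bounds for posterior samplers in the matrix-tensor model.

We prove such bounds after changing one feature of the setting of [1]: the prior holds the norm near its true value with a finite stiffness. For small stiffness and a start of small norm, the whole class of local samplers has a sharp threshold for weak recovery (Theorem 1). It obeys the criterion of [3], with the norm in the role of the inverse temperature. For any finite stiffness and large tensor order, we obtain an exponential lower bound for the Langevin algorithm from a standard Gaussian start (Theorem 2).

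## II. The spiked matrix-tensor model with a soft constraint

Fix $p\ge3$ and noise variances $\Delta_2,\Delta_p>0$. Set
$$Q(u)=\frac{u^2}{2\Delta_2}+\frac{u^p}{p\Delta_p},\qquad \Phi(x)=\Big(\frac{x^{\otimes2}}{\sqrt{2\Delta_2N}},\ \frac{x^{\otimes p}}{\sqrt{p\Delta_pN^{p-1}}}\Big),$$
so that $\langle\Phi(x),\Phi(y)\rangle=NQ(x\cdot y/N)$. The data are
$$\mathbf Y=\Phi(x^*)+G, \tag{1}$$
where $G$ has independent standard Gaussian entries. This is the model of [1] in its rotation-invariant form, in which entries with repeated indices are also observed. We write
$$r(x)=|x|^2/N,\qquad m(x)=\cos(x,x^*).$$

Under the prior $P_\varepsilon$ of *stiffness* $\varepsilon>0$, the direction of $x$ is uniform, and $\varepsilon Nr$ is an independent $\chi^2$ variable with $\varepsilon N$ degrees of freedom:
$$P_\varepsilon(dx)\propto r^{-(1-\varepsilon)N/2}e^{-\varepsilon Nr/2}\,dx. \tag{2}$$
The density of $r$ is $e^{-NJ_\varepsilon(r)+o(N)}$, with $J_\varepsilon(r)=\frac\varepsilon2(r-1-\log r)$. The standard Gaussian prior is $\varepsilon=1$, and the hard sphere is the limit $\varepsilon\to\infty$.

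For every fixed $\varepsilon$ the prior concentrates at $r=1$, so all these priors describe the same inference problem as $N\to\infty$. To lighten the notation we take $x^*$ uniform on the sphere $|x^*|^2=N$. The proofs use only $|x^*|^2/N\to1$, and apply equally when $x^*\sim P_\varepsilon$.

## III. Bayes-optimal estimation, message passing and local samplers

Let $H(x)=\langle G,\Phi(x)\rangle$. The posterior is proportional to the measure
$$\pi(dx)=L(x)P_\varepsilon(dx),\qquad \log L=H(x)+NQ(\sqrt r\,m)-\tfrac N2Q(r). \tag{3}$$
We leave $\pi$ unnormalized.

The state evolution of AMP reaches a positive overlap whenever $\Delta_2<1$, and for $p=3$ its fixed point is then Bayes-optimal [1]. If the signal had squared norm $N\rho$, the informative fixed points $q$ would solve
$$\rho(\rho-q)=q/Q'(q). \tag{4}$$
Let $\rho(q)$ be the positive root of (4), and define
$$r_d=\inf_{q>0}\rho(q). \tag{5}$$
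This is the squared amplitude at which informative fixed points first appear. Letting $q\to0$ gives $r_d\le\sqrt{\Delta_2}$.

The Langevin algorithm for (3) is
$$dx=\big[\nabla H(x)+Q'(\sqrt r\,m)\,x^*-\mu(r)x\big]dt+\sqrt2\,dB,\qquad \mu(r)=Q'(r)+\frac{1-\varepsilon}r+\varepsilon. \tag{6}$$
The first two terms of the drift sum to $\nabla\langle\mathbf Y,\Phi(x)\rangle$, so only the data are used. The tangential version keeps $r$ fixed and moves $\sigma=x/\sqrt r$ on the sphere of radius $\sqrt N$, with generator
$$\mathcal L_r=\Delta+\nabla h_r\cdot\nabla,\qquad h_r(\sigma)=H(\sqrt r\sigma)+NQ(\sqrt r\,m). \tag{7}$$
At $r=1$ this is the dynamics of [1]. Both (6) and (7) preserve $\pi$.

**Definition.** The *Langevin sampler with switching time* $t_1\in[0,\infty]$ runs (6) until the deterministic time $t_1$, and (7) afterwards. An *$\ell$-local sampler* is either a Langevin sampler, or a discrete-time Markov chain whose kernels preserve $\pi$ and satisfy $|x_{t+1}-x_t|\le\ell|x_t|$. The kernels may depend on the time and on the data, and need not be reversible.

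For example, any Metropolis-adjusted algorithm is $\ell$-local once moves $x\to y$ longer than $\ell\min(|x|,|y|)$ are rejected.

## IV. Behavior of local samplers

All parameters are fixed as $N\to\infty$. "With high probability" refers to the data and the algorithm together.

**Theorem 1.** *Let $p\ge3$, and start from $x_0\sim\mathcal N(0,\sqrt\varepsilon\,I)$, independent of the data.*

*(a) Suppose $\Delta_2>r_d$. For every $\delta>0$ there are $\varepsilon_0,\ell,\kappa>0$ such that, for each $\varepsilon\le\varepsilon_0$, every $\ell$-local sampler satisfies with high probability*
$$|m(x_t)|\le\delta\quad\text{for all }t\le e^{\kappa N}.$$

*(b) Suppose $\Delta_2<r_d$. There are $\delta,\varepsilon_0>0$ such that, for each $\varepsilon\le\varepsilon_0$, the Langevin sampler with a suitable finite switching time $t_1$, independent of $N$, satisfies with high probability*
$$|m(x_{t_1+U})|\ge\delta,$$
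*where $U$ is an independent uniform time in $[0,N^2]$.*

The initial norm is of the order that the posterior itself assigns to a random direction. Indeed, for such a direction $r$ minimizes $J_\varepsilon+Q/2$, which gives $r\approx\sqrt{\varepsilon\Delta_2}$.

Part (a) covers all of $\Delta_2>1$. For $\Delta_2<1$, put $q=\Delta_2y$ in (4). Then (a) applies when $\Delta_p<\Delta_p^\star$ and (b) when $\Delta_p>\Delta_p^\star$, where
$$\Delta_p^\star=\Delta_2^{\,p}\max_{0\le y\le1}\frac{y^{p-2}(1-y)}{1-\Delta_2(1-y)},\qquad \Delta_3^\star=\frac{\Delta_2^3}{(1+\sqrt{1-\Delta_2})^2}. \tag{8}$$
So in the setting of Theorem 1, at any fixed $\Delta_2<1$, *lowering* the tensor noise through $\Delta_p^\star$ turns a polynomial recovery time into an exponential one.

For large $p$, a lower bound holds without a small stiffness or a small start.

**Theorem 2.** *Fix any $\varepsilon>0$, $\Delta_2>0$, $b\in(0,1)$ and $\delta\in(0,\sqrt b)$ such that*
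$$-\log(1-\delta^2)>\frac b{\Delta_2}\Big(\delta^2+\frac b2\Big). \tag{9}$$
*Let $\Delta_p=b^p$. For every sufficiently large $p$ there is $\kappa>0$ such that the Langevin algorithm (6), started from $\mathcal N(0,I)$, satisfies with high probability $|m(x_t)|\le\delta$ for all $t\le e^{\kappa N}$.*

If $\Delta_2\ge2b$, one may take $\delta^2=b^2/\Delta_2$. The positive fixed points of AMP solve $(1-q)(1/\Delta_2+q^{p-2}/b^p)=1$. If also $\Delta_2<1-b$ and $p$ is large, there is only one, and it exceeds $1-1/p$. For instance, with the Gaussian prior, $b=0.1$ and $\Delta_2=1/2$, the AMP error is below $1/p$, while the Langevin algorithm has $m^2\le0.02$ for exponential time.

## V. Glassy nature of the sampler-hard phase

This section explains the mechanism. The proofs are in the Appendices.

Averaged over the noise, the weight of overlap $m$ at squared norm $r$ has exponent
$$\tfrac12\log(1-m^2)+Q(\sqrt r\,m)=\tfrac12(r/\Delta_2-1)\,m^2+O(|m|^3).$$
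The equator is therefore stable while $r<\Delta_2$. A sampler must grow its norm beyond $\Delta_2$ before it can leave.

Glassiness stops this growth at $r_d$. A typical configuration of squared norm $r$ sees the noise as though it had been planted in it [13]. For $r>r_d$ it lies close to an unusually high point of $H$ on a smaller sphere $|y|^2=Nq$. The best value of $H(y)/N$ at cosine $c$ from the configuration is at most
$$e(r,c)=Q(\sqrt{rq}\,c)+\sqrt{qQ'(q)(1-c^2)}. \tag{10}$$
For suitable $q$, this function of $c$ has a local maximum behind a valley. A short-stepping path must cross the valley to approach a high point, and configurations in the valley carry exponentially little weight. These configurations form a wall.

Formula (10) is a ground-state analogue of the Franz–Parisi potential [14]. Planting was used to prove shattering in [15], and the description of states by high points of smaller spheres comes from [16, 17].

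Below $r_d$, we show that the dynamics loses its memory exponentially fast, so that even a weak prior pushes the norm up. This step uses the bound of [18] on fluctuation-dissipation violations. Once $r>\Delta_2$, Bochner's formula shows that the law of the sampler cannot be nearly stationary at the equator. Reasoning from near-stationarity without mixing follows [8].

## VI. Discussion and Perspectives

The proof of Theorem 1(a) uses only locality and one consequence of preserving the posterior: the supremum of the density relative to $\pi$ cannot increase. Message passing is under no such constraint. In the softly constrained model, this answers the question raised in [1] of what protects AMP from glassiness.

For $p=3$, the line (8) lies well inside the Langevin-hard region $\Delta_3<2\Delta_2^2$ of [1]. Between the two lines a local posterior sampler succeeds, using only derivatives of the log-posterior. The line of [1] is therefore not a limit for all local samplers once the norm can move. This does not contradict the prediction of [1] for the hard sphere.

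Several questions remain open. Neither theorem covers the hard sphere. Theorem 1(b) gives weak recovery in continuous time, and we have not proved it for (6) without the switch. We do not claim that condition (9) is sharp. It is natural to ask whether (8) marks the onset of exponential recovery times at every stiffness.

## Appendix A: Planting and bottlenecks

Let $\|G\|$ be the larger of the injective norms of the two components of $G$, and let $\mathcal G=\{\|G\|\le C_0\sqrt N\}$, a convex set. For $C_0$ large, a net argument gives $\mathbb P(G+\Phi(x)\notin\mathcal G)\le e^{-N}$ whenever $r(x)\le1$. On $\mathcal G$, the $j$-th derivative of $H$ has operator norm $O(N^{1-j/2})$ for bounded $r$. Also $\sup L\le e^{O(N)}$, because $-NQ(r)/2$ dominates at large $r$.

The factor $e^{H(x)-NQ(r)/2}$ shifts the mean of $G$ by $\Phi(x)$. Hence, given $x^*$, for any set $A(G)\subset\mathbb R^N$,
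$$\mathbb E\,\pi(A(G))=\int P_\varepsilon(dx)\,e^{NQ(\sqrt r m)}\,\mathbb P\big(x\in A(G+\Phi(x))\big). \tag{A1}$$
We call the last factor the *planted probability*.

**Lemma 1.** *Fix $x^*$ and $G\in\mathcal G$. Let $\Omega\subset\mathbb R^N$, and let $S$ contain every $y\notin\Omega$ with $|y-x|\le\ell|x|$ for some $x\in\Omega$. Start an $\ell$-local sampler from a sub-probability measure bounded by $e^{DN}\pi$. Then the same bound holds at all times. If the initial measure is supported in $\Omega$, the probability of leaving $\Omega\cup S$ by time $t$ is at most*
$$(Nt+3)\,e^{DN}\big(\pi(S)+e^{-\omega(N)}\big).$$

*Proof.* The first claim follows from the invariance of $\pi$. For a chain, the first point outside $\Omega$ lies in $S$, and a union bound concludes.

For a Langevin sampler, cut time into intervals of length at most $1/N$, with a cut at $t_1$. The set $\{r\notin[1/\log N,\log N]\}$ has $\pi$-mass $e^{-\omega(N)}$. From any other point, the drift is at most $\sqrt N(\log N)^{O(1)}$ until the process has moved by $N^{1/4}$. By Gaussian tail bounds on the martingale part, it moves less than $N^{1/4}\le\ell|x|$ during one interval, except with probability $e^{-\omega(N)}$. Now apply the same union bound. ∎

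**Lemma 2.** *Let $D_\varepsilon=J_\varepsilon(\sqrt\varepsilon)+Q(\sqrt\varepsilon)/2$, which tends to $0$ with $\varepsilon$. Restricted to an event of high probability, the initial law in Theorem 1 is at most $e^{2D_\varepsilon N}\pi$.*

*Proof.* With high probability $r(x_0)=\sqrt\varepsilon+o(1)$, $m(x_0)=o(1)$ and $H(x_0)=o(N)$. There, the density of $x_0$ relative to $P_\varepsilon$ is at most $e^{NJ_\varepsilon(\sqrt\varepsilon)+o(N)}$, and $L=e^{-NQ(\sqrt\varepsilon)/2+o(N)}$. ∎

## Appendix B: The wall, and proof of Theorem 1(a)

### 1. Choice of the two spheres

Since $r_d<\Delta_2$ and $\rho(q)\to\infty$, there is $q>0$ with $r_w:=\rho(q)<\Delta_2$ and $\rho'(q)>0$. Differentiating (4) gives
$$(2\rho-q)\rho'=\frac{\rho^2}q\big[1-(\rho-q)^2Q''(q)\big].$$
Therefore
$$(r_w-q)^2Q''(q)<1. \tag{B1}$$

Put $c_*=\sqrt{q/r_w}\in(0,1)$. Substituting (4) in the derivatives of (10), we find
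$$\partial_ce(r_w,c_*)=0,\qquad \partial_c^2e(r_w,c_*)=r_wq\big[Q''(q)-(r_w-q)^{-2}\big]<0.$$
Choose $c_1\in(0,c_*)$ and $e_*$ with $e(r_w,c_1)<e_*<e(r_w,c_*)$. The function $e$ is continuous and increasing in $r$. So there is $\eta\in(0,c_*-c_1)$ such that
$$e(r,c)\le e_*-\eta\qquad\text{for }0\le r\le r_w+\eta,\quad c_1\le c\le c_1+\eta. \tag{B2}$$

### 2. High points near a configuration

Let $W(x,c)=N^{-1}\max\{H(y):|y|^2=Nq,\ \cos(x,y)=c\}$.

**Lemma 3.** *For fixed $x\neq0$ and $\eta'>0$, with probability $1-e^{-\Omega(N)}$,*
$$W(x,c)\le e(0,c)+\eta'\ \text{ for all }c\in[0,1],\qquad W(x,c_*)\ge e(0,c_*)-\eta'.$$

*Proof.* The inequality $1-u^k\le k(1-u)$ on $[-1,1]$ gives
$$\mathbb E(H(y)-H(y'))^2\le Q'(q)|y-y'|^2$$
on the sphere $|y|^2=Nq$. The set of admissible $y$ is a sphere of radius $\sqrt{Nq(1-c^2)}$. The Sudakov–Fernique inequality thus yields $\mathbb EW(x,c)\le e(0,c)$. Gaussian concentration handles any finite grid of values of $c$. On $\mathcal G$, $W$ is Lipschitz in $\arccos c$, which gives the first bound.

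At $c=c_*$, the restriction of $H$ is, up to a constant of size $O(\sqrt N)$, a spherical model with mixture
$$\zeta(u)=Q\big(qc_*^2+q(1-c_*^2)u\big)-Q(qc_*^2).$$
By [19, Theorem 1.1], a spherical model with $\zeta''(1)<\zeta'(1)$, a linear term being allowed, has maximum $N(\sqrt{\zeta'(1)}+o(1))$ in probability. Here (4) and (B1) give $\zeta''(1)/\zeta'(1)=(r_w-q)^2Q''(q)<1$, and $\sqrt{\zeta'(1)}=e(0,c_*)$. Gaussian concentration finishes the proof. ∎

Define
$$\theta(x)=\max\{\cos(x,y):|y|^2=Nq,\ H(y)\ge Ne_*\},$$
with $\theta=-1$ if the set is empty. Planting at $x$ adds $Q(\sqrt{rq}\,c)$ to $W(x,c)$, which replaces $e(0,c)$ by $e(r,c)$ in Lemma 3. Hence there is $\kappa_0>0$ such that each of the following has planted probability at most $e^{-\kappa_0N}$:

- $\theta(x)\in[c_1,c_1+\eta]$, when $r\le r_w+\eta$. This follows from (B2).
- $\theta(x)<c_*$, when $r\ge r_w$. This follows from $e(r,c_*)\ge e(r_w,c_*)>e_*$.

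### 3. The bottleneck

It suffices to prove $|m|\le2\delta$ for small $\delta$. Since $r_w<\Delta_2$, we may assume
$$Q(\delta\sqrt{r_w})<\delta^2/2,\qquad Q(2\delta\sqrt{r_w+\eta})\le\kappa_0/2.$$
Choose $\ell$ so small that $2\ell\le\min(\delta,\eta)$, $(1+\ell)^2r_w\le r_w+\eta$, and
$$Q\big((1+\ell)(\delta+2\ell)\sqrt{r_w}\big)<\delta^2/2. \tag{B3}$$

A step changes $x/|x|$, and hence $m$ and $\theta$, by at most $2\ell$. Lemma 1 therefore applies to
$$\Omega=\{r<r_w,\ \theta<c_1,\ |m|<\delta\},$$
$$S=\{r\le(1+\ell)^2r_w,\ \theta\le c_1+2\ell,\ |m|\le\delta+2\ell\}\setminus\Omega.$$

By (A1), the parts of $S$ where $\theta\ge c_1$ and where $r\ge r_w$ each have expected mass at most $e^{-\kappa_0N/2}$. For the part where $|m|\ge\delta$, combine (A1), (B3) and $P_\varepsilon(|m|\ge\delta)\le2e^{-N\delta^2/2}$. Altogether $\mathbb E\pi(S)\le e^{-3\kappa N}$ for some $\kappa>0$ independent of $\varepsilon$.

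The start is independent of $G$. By Lemma 3 and (B2), with high probability $W(x_0,c)\le e(0,c_1)+\eta/2<e_*$ for all $c\ge c_1$. So $x_0\in\Omega$ with high probability if $\sqrt\varepsilon<r_w$. Taking also $2D_\varepsilon\le\kappa$, Lemmas 1 and 2 prove Theorem 1(a). ∎

## Appendix C: Langevin state evolution below the wall

Assume $\Delta_2<r_d$, and put $M=\sqrt{\Delta_2}$. Since $r_d\le M$, we have $M<1$. Fix $r_1\in(\Delta_2,r_d)$.

**Proposition 4.** *For small $\varepsilon$ there is $t_1<\infty$, independent of $N$, such that the solution of (6) started as in Theorem 1 has $r(x_{t_1})\to r_1$ in probability.*

### 1. Integro-differential equations

Choose $k\in(0,\sqrt\varepsilon/2)$ such that $\varepsilon(1-r)>rQ'(r)$ on $(0,2k]$. For now, remove the signal term from (6), and replace $1/r$ by $1/\max(r,k)$ in $\mu$. Then $\mu$ is locally Lipschitz and grows like $r^{p-1}$, so [20, Theorem 1.2] applies after rescaling time by $2$.

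That theorem gives the limits $x_t\cdot x_s/N\to C(t,s)$ and $x_t\cdot B_s/(\sqrt2N)\to\int_0^sR(t,u)du$, uniformly on bounded intervals, almost surely and in $L^1$. Write $K(t)=C(t,t)$, $\Sigma=RQ''(C)$ and $\psi(c)=(cQ'(c))'$. Then $K(0)=\sqrt\varepsilon$, $R(s,s)=1$, and for $s\le t$,
$$\partial_tR(t,s)=-\mu(K(t))R(t,s)+\int_s^t\Sigma(t,u)R(u,s)\,du, \tag{C1}$$
$$\partial_tC(t,s)=-\mu(K(t))C(t,s)+\int_0^t\Sigma(t,u)C(u,s)\,du+\int_0^sQ'(C(t,u))R(s,u)\,du, \tag{C2}$$
$$K'=2-2K\mu(K)+2\int_0^t\psi(C(t,u))R(t,u)\,du. \tag{C3}$$

The functions $C$ and $R$ are positive [21, Lemma 2.1]. For $K\ge k$ we have $2-2K\mu=2\varepsilon(1-K)-2KQ'(K)$. Thus $K\ge2k$ at all times, and the modification of $\mu$ is never felt. Let $t_1\le\infty$ be the first time at which $K=r_1$. Up to that time $0\le C\le r_1<1$.

We shall compare $C$ with the solution of the mode-coupling equation
$$\phi_r'(\tau)=-\frac{\phi_r(\tau)}r-\int_0^\tau Q'(\phi_r(\tau-u))\,\phi_r'(u)\,du,\qquad\phi_r(0)=r. \tag{C4}$$
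By [21, Proposition 1.4], applied to $\phi_r/r$, this solution decreases to
$$\sup\{q\in[0,r]:r(r-q)Q'(q)\ge q\}.$$
The limit is $0$ for $r<r_d$. By Dini's theorem, the convergence is uniform for $r$ in compact subsets of $(0,r_d)$.

### 2. The fluctuation-dissipation bound

**Lemma 5.** *There is a function $\iota\ge0$ with $\int_0^\infty\iota^2\le D_\varepsilon$ such that, for $t\le t_1$, the function $V(t,u)=\partial_uC(t,u)-R(t,u)$ satisfies $|V(t,u)|\le\iota(u)$ for almost every $u<t$.*

*Proof.* Given $G$, let $f_u$ be the density of $x_u$, and $f_\infty$ the stationary density. Let $F_u(x)=\mathbb E[x_t\mid x_u=x,G]$. Itô's formula gives $x_t=F_0(x_0)+\sqrt2\int_0^t\nabla F_u\,dB_u$. Therefore, for $s<s'\le t$,
$$\tfrac1{\sqrt2}\mathbb E[x_t\cdot(B_{s'}-B_s)]=\int_s^{s'}\mathbb E\,\mathrm{div}F_u(x_u)\,du=-\int_s^{s'}\mathbb E[x_t\cdot\nabla\log f_u(x_u)]\,du.$$
The drift is $\nabla\log f_\infty$, so
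$$\mathbb E[x_t\cdot(x_{s'}-x_s)]-\tfrac1{\sqrt2}\mathbb E[x_t\cdot(B_{s'}-B_s)]=-\int_s^{s'}\mathbb E\Big[x_t\cdot\nabla\log\frac{f_u}{f_\infty}(x_u)\Big]du.$$

Put $\iota_N(u)^2=N^{-1}\mathbb E|\nabla\log(f_u/f_\infty)(x_u)|^2$. The entropy dissipation identity gives $\int\iota_N^2\le N^{-1}\mathbb E\,\mathrm{KL}(f_0|f_\infty)$. Modifying $\mu$ only lowers the prior density below $r=k$, so the partition function $Z$ has $\mathbb E\log Z\le\log\mathbb EZ\le0$. The relative entropy is thus at most $N(D_\varepsilon+o(1))$ in expectation. Apply the Cauchy–Schwarz inequality, and let $\iota$ be a weak $L^2$ limit point of $\iota_N$. ∎

### 3. Loss of memory

**Lemma 6.** *There is $\gamma>0$ such that, for small $\varepsilon$ and all $s\le t\le t_1$,*
$$C(t,s)\le2e^{-\gamma(t-s)},\qquad\chi(t):=\int_0^tR(t,u)e^{\gamma(t-u)}du\le M. \tag{C5}$$

*Proof.* Both inequalities are strict at $t=0$. Suppose that $t\le t_1$ is the first time at which one of them is an equality. The constant $\gamma\le1$ is chosen below, independently of $\varepsilon\le1/2$.

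*Step 1: an upper bound on the damping.* Let
$$z=\mu(K(t))-\gamma-\int_0^t\Sigma(t,u)e^{\gamma(t-u)}du.$$
If $\chi(t)=M$, then (C1) gives $0\le\chi'(t)\le1-Mz$. So $z\le1/M=MQ''(0)$.

Suppose instead that $C(t,s)=2e^{-\gamma(t-s)}$ for some $s<t$. Then $C(u,s)\le C(t,s)e^{\gamma(t-u)}$ for $u\le t$, and $C(t,u)\le C(t,s)$ for $u\le s$. Equation (C2) gives
$$0\le(\partial_t+\gamma)C(t,s)\le-zC(t,s)+MQ'(C(t,s)).$$
Since $Q'(c)\le cQ''(c)$, in both cases
$$z\le MQ''(\bar c), \tag{C6}$$
where $\bar c=0$ in the first case and $\bar c=C(t,s)$ in the second. On the other hand, $z\ge1/(2K(t))-1-MQ''(1)$. Hence $K(t)\ge r_-:=1/(2+4MQ''(1))$.

*Step 2: comparison with (C4).* Fix a small $\eta>0$. Choose $T_0$ with $\phi_r(T_0)\le\eta/2$ for all $r\in[r_-,r_1]$. Then choose $\gamma\le\eta$ with $e^{\gamma T_0}\le1+\eta$, and $T$ with $2e^{-\gamma T}=\eta$. Write $o_\varepsilon(1)$ for terms that vanish as $\varepsilon\to0$, uniformly in time.

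For $s\le t$, Lemma 5 and (C5) give $\int_0^tC(u,s)\iota(u)\,du\le2\sqrt{D_\varepsilon/\gamma}$. Also $C(s,0)\le\sqrt{K(0)}=\varepsilon^{1/4}$. Substitute $R=\partial_uC-V$ in (C3) and (C2), and integrate by parts. For $s\le t'\le t$ we obtain
$$K'(t')=2\varepsilon(1-K(t'))-2C(t',0)Q'(C(t',0))-2\int_0^{t'}\psi(C(t',u))V(t',u)\,du=o_\varepsilon(1), \tag{C7}$$
$$\partial_{t'}C(t',s)=-\Big(\frac{1-\varepsilon}{K(t')}+\varepsilon\Big)C(t',s)-\int_s^{t'}Q'(C(t',u))\,\partial_uC(u,s)\,du+o_\varepsilon(1). \tag{C8}$$

Since $K(t)\ge r_-$, (C7) implies that $t>T$ for small $\varepsilon$, and that $K=K(t)+o_\varepsilon(1)$ on $[t-T,t]$. Subtract (C4), with $r=K(t)$, from (C8). Gronwall's lemma, applied to
$$t'\mapsto\sup_{t-T\le s\le t'}\big|\partial_{t'}C(t',s)-\phi_{K(t)}'(t'-s)\big|,$$
gives $C(t,t-\tau)=\phi_{K(t)}(\tau)+o_\varepsilon(1)$ for $\tau\le T$.

Together with (C5), this shows that $C(t,u)\le\eta$ whenever $t-u\ge T_0$. At lags below $T_0$ the first bound in (C5) exceeds $1$, and cannot be attained. Hence $\bar c\le\eta$, and (C6) gives $z\le1/M+O(\eta)$.

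*Step 3: a lower bound on the damping.* In the definition of $z$, write $Q''(C)=M^{-2}+[Q''(C)-M^{-2}]$. The first term contributes at most $1/M$ to the integral. At lags above $T_0$ the second contributes $O(\eta)$. At lags below $T_0$, substituting $R=\partial_uC-V$ bounds its contribution by
$$(1+\eta)\big[Q'(K)-K/M^2+o_\varepsilon(1)\big],\qquad K=K(t).$$
Thus $z\ge1/K+K/M^2-1/M-O(\eta)-o_\varepsilon(1)$. Combining this with Step 2,
$$(1-K/M)^2/K\le O(\eta)+o_\varepsilon(1).$$
Since $K\le r_1<M$, this is impossible if $\eta$ and then $\varepsilon$ are small. ∎

### 4. Proof of Proposition 4

Suppose $t_1=\infty$. Integrate the identity in (C7), using (C5) and $\int_0^t\iota\le\sqrt{D_\varepsilon t}$. This gives $K(t)\ge2\varepsilon(1-r_1)t-O(1+\sqrt t)$, a contradiction. So $t_1<\infty$.

Now restore the signal, keeping the same Brownian motion. The path without signal is independent of $x^*$, so the signal drift along it is $o(\sqrt N)$ on $[0,t_1]$. On $\mathcal G$ the modified drift is Lipschitz on $\{r\le4\}$, uniformly in $N$. By Gronwall's lemma the two paths stay within $o(\sqrt N)$. In particular $r>k$ throughout with high probability, so the process solves (6). ∎

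## Appendix D: Instability of the equator, and proof of Theorem 1(b)

All derivatives in $\sigma$ are taken on the sphere of radius $\sqrt N$.

### 1. The equilibrium dynamics without signal

Let $h(\sigma)=H(\sqrt{r_1}\sigma)$ and $\xi(u)=Q(r_1u)$. Let $\mathcal L=\Delta+\nabla h\cdot\nabla$, with semigroup $\mathsf P_t$. Let $\nu$ be the law under which $\sigma$ is uniform and $G$ is planted at $\sqrt{r_1}\sigma$. Given $G$, it is the Gibbs measure of $h$, so $\nu$ is stationary for $\mathcal L$.

We need one regularity estimate. Write the diffusion as $\sigma_t=O_ty_t$, where $O_t$ is a Brownian motion on $SO(N)$ and $\dot y_t=O_t^{\mathsf T}\nabla h(O_ty_t)$. Differentiate this ordinary differential equation and apply Gronwall's lemma. It follows that, for bounded $t$, the map
$$(G/\sqrt N,\ \sigma/\sqrt N)\mapsto\mathsf P_t\sigma/\sqrt N \tag{D1}$$
has derivatives of order up to three with operator norm $\exp O(1+\|G\|/\sqrt N)$. These norms are bounded on $\mathcal G$ and have bounded moments under $\nu$.

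**Lemma 7.** *The function $\phi_N(t)=N^{-1}\mathbb E_\nu[\sigma\cdot\mathsf P_t\sigma]$ converges to $\phi(t)=\phi_{r_1}(r_1t)/r_1$.*

Related limits are proved in [22]. We give a direct argument.

*Proof.* The overlap $u_s=\sigma_0\cdot\sigma_s/N$ concentrates at $\phi_N(s)$. Indeed, its variance given $(G,\sigma_0)$ is $O(1/N)$ on $\mathcal G$, by Itô's formula and (D1). Its conditional mean is $O(N^{-1/2})$-Lipschitz in $G$ on $\mathcal G$, and has a law independent of $\sigma_0$.

By reversibility,
$$\phi_N'(t)=-(1-1/N)\phi_N(t)+N^{-1}\mathbb E_\nu[\nabla h\cdot\mathsf P_t\sigma].$$
Given $\sigma$, the vector $\nabla h(\sigma)$ is a centered Gaussian, because the planted part has zero tangential gradient at $\sigma$. Its covariance with $\nabla h(\sigma')$ is $\xi'(\sigma\cdot\sigma'/N)I$, plus a matrix of bounded rank and norm.

A variation $\dot h$ of $h$ changes $\mathsf P_tF$ by $\int_0^t\mathsf P_s(\nabla\dot h\cdot\nabla\mathsf P_{t-s}F)\,ds$. Gaussian integration by parts therefore gives
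$$N^{-1}\mathbb E_\nu[\nabla h\cdot\mathsf P_t\sigma]=\int_0^t\mathbb E_\nu\big[\xi'(u_s)\,N^{-1}\mathrm{div}(\mathsf P_{t-s}\sigma)(\sigma_s)\big]ds+O(1/N).$$
Also $\mathbb E_\nu\,\mathrm{div}(\mathsf P_t\sigma)=\sum_i\mathbb E_\nu[\nabla\sigma_i\cdot\nabla\mathsf P_t\sigma_i]=-N\phi_N'(t)$. Hence
$$\phi_N'(t)=-\phi_N(t)-\int_0^t\xi'(\phi_N(s))\phi_N'(t-s)\,ds+o(1),$$
uniformly on bounded intervals. This is (C4) rescaled, and Gronwall's lemma concludes. ∎

### 2. An unstable direction

Since $r_1>\Delta_2$ and $\phi(t)\to0$, we can fix $T$ and $\alpha>0$ with
$$(r_1/\Delta_2)(1-\phi(T))^2>1+3\alpha.$$
Let $v=x^*/\sqrt N$, which under $\nu$ we take to be independent and uniform. Define
$$g=\int_0^Tv\cdot\mathsf P_t\sigma\,dt,\qquad\mathcal A=\|\nabla^2g\|_{\rm HS}^2+(\mathrm{Ric}-\nabla^2h)(\nabla g,\nabla g),\qquad\mathcal B=v\cdot\nabla g.$$
Then $\mathcal Lg=v\cdot(\mathsf P_T\sigma-\sigma)$. The integrated Bochner formula and averaging over $v$ give
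$$\mathbb E_\nu\mathcal A=\mathbb E_\nu(\mathcal Lg)^2=1-2\phi_N(T)+\phi_N(2T)\le1,\qquad\mathbb E_\nu\mathcal B=1-\phi_N(T).$$

On $\mathcal G$, (D1) gives $|\nabla g|=O(1)$ and $\|\nabla^2g\|_{\rm op}=O(N^{-1/2})$. It also shows that $\mathcal A$ and $\mathcal B$ are bounded Lipschitz functions of $(G/\sqrt N,v)$ there. Their law given $\sigma$ does not depend on $\sigma$. Gaussian and spherical concentration thus give $\kappa_1>0$ such that the event
$$\mathcal E=\{\mathcal A-(r_1/\Delta_2)\mathcal B^2>-2\alpha\}$$
has $\nu(\mathcal E)\le e^{-\kappa_1N}$.

Define $\mathcal A_r$ like $\mathcal A$, with the same $g$ but with the potential $h_r$ of (7) in place of $h$. The signal part of $\nabla^2h_r$, on the tangent space, is
$$rQ''(\sqrt rm)\,vv^{\mathsf T}-\sqrt r\,m\,Q'(\sqrt rm)\,I.$$
Let $\mathcal U=\{|r-r_1|\le\delta,\ |m|\le2\delta\}$. On $\mathcal U$, for $G\in\mathcal G$, it follows that $\mathcal A_r=\mathcal A-(r_1/\Delta_2)\mathcal B^2+O(\delta)$. Likewise $\log L=h-N\xi(1)/2+O(\delta N)$. We can therefore fix $\delta>0$, independently of $\varepsilon$, such that
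$$\mathcal A_r\le-\alpha\ \text{ on }\mathcal U\setminus\mathcal E,\qquad\mathbb E[1_{\mathcal G}\,\pi(\mathcal U\cap\mathcal E)]\le e^{-\kappa_1N/2}. \tag{D2}$$
For $2D_\varepsilon<\kappa_1/2$, Lemmas 1 and 2 give $\sup_t\mathbb P(x_t\in\mathcal U\cap\mathcal E)\to0$.

### 3. Escape

Condition on $x^*$ and $G\in\mathcal G$. For $t>t_1$, let $f_t$ be the density of $x_t$ relative to the normalized posterior $\bar\pi$, and let $I(t)=\int|\nabla f_t|^2/f_t\,d\bar\pi$. Entropy dissipation gives
$$\int_{t_1}^\infty I(t)\,dt\le\mathrm{KL}(\mathrm{law}(x_0)\,|\,\bar\pi)=O(N). \tag{D3}$$

Let $\zeta$ be the indicator of $|r-r_1|\le\delta$, multiplied by a smooth cutoff in $m$ that equals $1$ for $|m|\le\delta$ and $0$ for $|m|\ge2\delta$. Put $w=\zeta^2f_t$. Since $|\nabla\zeta|=O(N^{-1/2})$,
$$\int|\nabla w|^2/w\,d\bar\pi\le2I(t)+O(1/N).$$

Bochner's formula on each sphere reads
$$e^{-h_r}\,\mathrm{div}\big[e^{h_r}\big(\nabla^2g\,\nabla g-(\mathcal L_rg)\nabla g\big)\big]=\mathcal A_r-(\mathcal L_rg)^2.$$
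Integrate it against $w\,d\bar\pi$:
$$\int w\mathcal A_r\,d\bar\pi=\int\big[w(\mathcal L_rg)^2+(\mathcal L_rg)\,\nabla g\cdot\nabla w-\nabla^2g(\nabla g,\nabla w)\big]d\bar\pi.$$
The first two terms in the bracket sum to at least $-(\nabla g\cdot\nabla w)^2/4w$. The third is $O(|\nabla w|/\sqrt N)=O(|\nabla w|^2/w+w/N)$. So the left side is at least $-O(I(t)+1/N)$. By (D2) and the boundedness of $\mathcal A_r$,
$$\alpha\int\zeta^2f_t\,d\bar\pi\le O\Big(I(t)+\frac1N+\int_{\mathcal U\cap\mathcal E}f_t\,d\bar\pi\Big).$$

Average over the data and over $t\in[t_1,t_1+N^2]$. The right side tends to $0$ by (D3). By Proposition 4, $|r(x_t)-r_1|\le\delta$ with high probability. Therefore $\mathbb P(|m(x_{t_1+U})|\le\delta)\to0$. ∎

## Appendix E: Collapse of the norm, and proof of Theorem 2

Here implied constants do not depend on $p$, and $o_p(1)$ denotes a term that vanishes when $N\to\infty$ and then $p\to\infty$. Write $H=H_2+H_p$, and let $s=s(r)=(r/b)^p/p$ be the tensor part of $Q(r)$.

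On the unit sphere, a homogeneous polynomial of degree $p$ has gradient at most $p$ times its supremum (Kellogg's inequality). A net of mesh $1/(2p)$ then shows that, with high probability, for all $x$,
$$|H_p|=O(N\sqrt{s\log p}),\qquad|\nabla H_p|=O(p\sqrt{Ns\log p/r}),\qquad|\nabla H_2|=O(|x|). \tag{E1}$$
For fixed $p$, the Laplacian $\Delta H$ is a Gaussian polynomial of bounded variance on $\{r\le2\}$. The same argument makes it $o(N)$ there.

### 1. The collapse

Let $\tau$ be the first time at which $H_p\ge N(s/2-p^{-1/2})$. Before $\tau$, (E1) forces $s\ge p^{-2}$, that is, $r\ge bp^{-1/p}$. Stop provisionally also when $r=2$, or $|x\cdot x^*|=bN$, or $t=p^{-1/2}$.

Until then, all terms of the drift other than $\nabla H_p-s'(r)x$ are $O(\sqrt N)$. For large $p$, Itô's formula gives
$$dr=[2p(H_p/N-s)+O(1)]\,dt+d\mathcal M\le-(ps+\sqrt p)\,dt+d\mathcal M, \tag{E2}$$
where the martingale $\mathcal M$ has quadratic variation $O(1/N)$. With high probability, this rules out stopping at $r=2$ or at $t=p^{-1/2}$.

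Now apply Itô's formula to a primitive of $r\mapsto p\sqrt{s\log p}/(ps+\sqrt p)$. Using (E1), (E2) and $dr=r\,ds/(ps)$,
$$\int\frac{|\nabla H_p(x_t)|}{\sqrt N}\,dt\le O\Big(\frac{\sqrt{\log p}}p\Big)\int_0^\infty\frac{ds}{\sqrt s\,(s+p^{-1/2})}+o(1)=o_p(1).$$
Moreover $\mu\ge-O(1)$, and $\sup_{t\le p^{-1/2}}|B_t|=O(p^{-1/4}\sqrt N)$ with high probability. Variation of constants in (6) yields
$$\big|x_t-e^{-\int_0^t\mu}\,x_0\big|=o_p(1)\sqrt N. \tag{E3}$$
In particular $m(x_t)=o_p(1)$, so the process does stop at $\tau$.

At time $\tau$, (E1) gives $p^{-2}\le s\le O(\log p)$. Thus $r=b+o_p(1)$ and $e^{-\int_0^\tau\mu}=\sqrt b+o_p(1)$. By (E3), $H_2(x_\tau)=o_p(1)N$. Hence
$$N^{-1}\log L(x_\tau)\ge-\frac{b^2}{4\Delta_2}-o_p(1).$$
These estimates persist when $\tau$ is rounded up to a multiple of $1/N$. It then takes at most $N$ values.

### 2. The density after the collapse

For fixed $t$ and a fixed Brownian path, the map $x_0\mapsto x_t$ is injective. Its Jacobian is the exponential of the integrated divergence of the drift, namely $\exp(-N\int_0^t\mu+o(N))$.

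The initial density at typical points is $(2\pi e)^{-N/2}e^{o(N)}$. So, restricted to the event above, $x_\tau$ has Lebesgue density at most $(2\pi eb)^{-N/2}e^{o_p(1)N}$. The density of $P_\varepsilon$ is $(2\pi er)^{-N/2}e^{-NJ_\varepsilon(r)+o(N)}$. The restricted law of $x_\tau$ is therefore at most $e^{DN}\pi$, with
$$D=J_\varepsilon(b)+\frac{b^2}{4\Delta_2}+o_p(1).$$

### 3. The bottleneck

Take $\Omega=\{|m|<\delta-2\ell\}$ and $S=\{\delta-2\ell\le|m|\le\delta\}$. Let $b'\in(b,1)$ satisfy $\delta\sqrt{b'}<b$. By (A1),
$$\frac1N\log\mathbb E\,\pi(S\cap\{r\le b'\})\le-J_\varepsilon(b')+\frac12\log\big(1-(\delta-2\ell)^2\big)+\frac{b'\delta^2}{2\Delta_2}+o_p(1).$$
By (9), the sum of this exponent and $D$ is negative if $b'-b$ and $\ell$ are small and $p$ is large.

On $S\cap\{r>b'\}$, the tensor part of the signal term is at most $Ns(\sqrt{rb})=N\sqrt{s(r)/p}$. So (E1) gives, for large $p$,
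$$N^{-1}\log L\le O(r+\sqrt{s\log p})-s/2\le-s(b')/4,$$
which tends to $-\infty$ with $p$.

Thus $e^{DN}\pi(S)\le e^{-2\kappa N}$ with high probability, for some $\kappa>0$. Lemma 1, applied from time $\tau$, completes the proof. ∎
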